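\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}

\title{An Equivalence Between Inference and Prediction in Partially Linear Models with a Known Feature Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adding a black-box residual to a linear model improves its predictions while keeping a few coefficients interpretable. Classical efficiency theory says how precisely these coefficients can be estimated when the residual can be learned consistently. We give an exact answer that also holds when it cannot. We assume a known feature distribution, bounded interpretable features whose conditional covariance has a fixed shape, and uniformly regular residual densities that do not depend on those features. The model must also allow a small approximation error, unless those features have conditional mean zero. There is no restriction on the complexity of the residual class.

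Up to an arbitrarily small fraction of the sample, an asymptotic variance is attainable if and only if its reciprocal is attainable as a score matching gain. The variance may be a function of the unknown residual. For bounded residuals and Gaussian errors of variance $\sigma^2$, the normalized minimax variance is $\sigma^4/(\sigma^2-R)$, where $R$ is the minimax in-sample prediction error, provided that the learning curve does not jump at the given sample size. We evaluate the bound for multi-index residuals with uniformly distributed discrete features, and for single-index residuals whose number of Gaussian features is proportional to the sample size.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A prediction model used in medicine or public policy is often expected both to predict well and to report the effects of a few features that its users understand. Sani, Lee, Nabi and Shpitser \cite{sani} proposed a model with one part for each task. The first is a parametric function of the interpretable features. The second is a residual, an unknown function of a few linear combinations of all the other features. They showed that their estimating equations can stay unbiased when the residual is wrong, and they left efficiency and very high dimensional features as open directions. These two directions meet in one question: how precisely can the interpretable coefficients be estimated when the residual is too complex to be learned?

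Earlier work approaches this question in three ways. The first is semiparametric efficiency theory \cite{robinson,chamberlain,bkrw}, together with double machine learning \cite{dml}. It gives an exact variance bound, but the usual estimators reach the bound only when the nuisance functions are estimated consistently. Robins and Ritov \cite{robinsritov} explained why this can be a poor guide in high dimensions.

The second studies particular estimators or models when the nuisance error does not vanish. Examples are regression adjustment in experiments \cite{wager}, least squares with many regressors \cite{cjn}, debiased regularized estimators \cite{bellec,celentano}, and tests that use a known feature distribution \cite{candes,katsevich,wangjanson}. The closest to our work are \cite{wager,katsevich}, which express the variance or power of a given procedure through the out-of-sample error of its learner. Such formulas leave open whether a different procedure could do better. For convex nuisance classes, nearly optimal intervals are available \cite{akk}.

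The third relates the error in a target parameter to the errors of black-box learners \cite{bkw,gu1,gu2,hu}. This theory allows an unknown dependence between the two groups of features, which we largely exclude. It determines rates up to constants, and so does not identify an efficiency bound.

In this paper we show that estimating the interpretable coefficients and learning the residual are equivalent problems, with an exact conversion between their errors. The setting is that of a known feature distribution, under conditions (A1)--(A3) below. Every learner yields an asymptotically normal estimator whose precision is at least the learner's score matching gain. Conversely, every estimator of the coefficients yields a learner whose gain is at least the estimator's precision. Each conversion costs an arbitrarily small fraction of the sample. The residual class need not be smooth, sparse, convex or consistently learnable. To our knowledge, no exact bound of this generality was known.

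Several ingredients have classical origins. Minimizing Fisher information over mixtures goes back to Huber \cite{huber}, and its relation to Gaussian Bayes risk to Brown \cite{brown} and Bickel \cite{bickel}. Score matching is due to Hyv\"arinen \cite{hyvarinen}; estimated scores are used to lower the variance of regression estimators in \cite{athey,feng}. We measure the slope of a black box by injecting noise, as in \cite{ramani}. Our amplification step adapts a use of reverse hypercontractivity from information theory \cite{lvv}.

Section \ref{sec:motiv} motivates the problem, and Section \ref{sec:setup} defines the model and the two measures of quality. Section \ref{sec:main} states the equivalence. Section \ref{sec:examples} applies it to the model of \cite{sani}, and Section \ref{sec:conc} concludes. The proofs are in the Supplement.

\section{The Relation Between Precision And Performance}
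\label{sec:motiv}

Consider a trial of a protocol meant to shorten stays in intensive care. The interpretable feature $W$ is the assigned protocol, and the uninterpretable features $X$ are the patient's health record. Suppose that
\[
Y=W^T\psi+f(X)+\epsilon ,
\]
with an independent error of variance $\sigma^2$. In \cite{sani}, $f(X)=r(X^T\gamma)$ for a $p\times d$ matrix $\gamma$ and an unknown function $r$.

There are two ordinary reasons why $f$ may not be learnable. The number of features may be comparable to the number of patients. Or the features may be discrete, in which case a generic $\gamma$ maps distinct records to distinct points, and an unrestricted $r$ can represent any function of the record.

Inference on $\psi$ remains possible. Put $\eta=W-\E[W\mid X]$, and suppose for now that its conditional covariance is a constant matrix $\Sigma$. For any $\hat f$ fitted on other observations, the estimating function
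\begin{equation}
\eta\,\{Y-W^T\psi-\hat f(X)\}
\label{eq:dml}
\end{equation}
has mean zero. Its sandwich variance is $\{\sigma^2+\E(\hat f-f)^2\}\Sigma^{-1}$. The classical bound for Gaussian errors is $\sigma^2\Sigma^{-1}$, and there can be a large gap between the two.

In general neither expression is the best attainable variance. For Gaussian errors and under the conditions of Corollary \ref{cor:gauss}, the answer is
\begin{equation}
\frac{\sigma^4}{\sigma^2-R}\,\Sigma^{-1},
\label{eq:headline}
\end{equation}
where $R$ is the minimax mean squared error for recovering $f(X_1),\dots,f(X_n)$. This is an in-sample error: the fitted value for a patient may use that patient's own outcome. Least squares gives a familiar instance of the same algebra. With $\kappa n$ nuisance regressors, its in-sample error is $\kappa\sigma^2$ and its variance factor is $\sigma^2/(1-\kappa)$.

\section{Score Learning and Semiparametric Efficiency}
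\label{sec:setup}

To cover non-Gaussian errors, we merge the residual and the error into one variable $U$. We observe $n$ independent copies of $(W,X,Y)$, where $W\in\R^k$ and
\begin{equation}
Y=W^T\psi+a(X)+U,\qquad U\mid W,X\ \sim\ q(\cdot\mid X).
\label{eq:model}
\end{equation}
The model $\cM_n$ consists of all $\psi\in\R^k$, all $q$ in a given class $\cQ_n$ of conditional densities, and all approximation errors $a$ with $\|a\|_\infty\le a_n$. The class, the feature space and the law of the features may change with $n$. The objects $k,K,\Sigma,\cD$ in the following conditions are fixed.

\begin{itemize}
\item[(A1)] The law of $(W,X)$ is known, $|W|\le K$, and $\E[\eta\eta^T\mid X]=v(X)\Sigma$, where $\Sigma$ is positive definite and $\E v(X)=1$.
\item[(A2)] Every $q(\cdot\mid x)$ belongs to a set $\cD$ of densities on $\R$. The set $\{\sqrt\varphi:\varphi\in\cD\}$ is relatively compact in the Sobolev space $H^1(\R)$, and $\varphi(u)\le K(1+|u|)^{-4}$ for all $\varphi\in\cD$.
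\item[(A3)] $a_n\to0$, and either $\sqrt n\,a_n\to\infty$ or $\E[W\mid X]=0$.
\end{itemize}

The form of the covariance in (A1) is no restriction when $W$ is scalar. Condition (A2) says nothing about how $q$ varies with $x$. It holds for $U=f(X)+\sigma(X)\epsilon$ whenever $f$ and $\log\sigma$ are uniformly bounded and the independent error $\epsilon$ has a density with finite Fisher information and the stated tails. Condition (A3) treats the model as a close approximation of the truth. Its second half is used only for lower bounds.

\paragraph{Performance.} Let $s_q=-\partial_uq/q$ be the location score, set to zero where $q=0$, and let $I_q=\E_q[v(X)s_q(X,U)^2]$. The classical variance bound is $\Sigma^{-1}/I_q$. The \emph{gain} of a function $s(x,u)$ is
\[
G_q(s)=I_q-\E_q\big[v(X)\{s(X,U)-s_q(X,U)\}^2\big].
\]
Let $\cS_M$ be the set of functions that are continuously differentiable in $u$, with $|s|\le M$ and $|\partial_us|\le M$. For these, integration by parts gives the score matching formula
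\begin{equation}
G_q(s)=\E_q\big[v(X)\{2\,\partial_us(X,U)-s(X,U)^2\}\big].
\label{eq:hyv}
\end{equation}
A \emph{learner} is a rule that turns independent copies of $(X,U)$ into a function $\hat s$. It never sees $W$. Learners and estimators may be randomized.

A \emph{target} is a sequence of functions $j_n$ on $\cQ_n$ with values in a fixed compact subset of $(0,\infty)$. A sequence of learners \emph{has gain $j_n$} if
\[
\liminf_n\ \inf_{q\in\cQ_n}\{\E_q G_q(\hat s)-j_n(q)\}\ge0 .
\]

\paragraph{Precision.} For a contrast $c$ with $c^T\Sigma^{-1}c=1$ and a truncation level $T$, put
\[
\ell_T=\min\{n(c^T\hat\psi-c^T\psi)^2,\ T\}.
\]
A sequence of estimators \emph{has precision $j_n$} if, for all such $c$ and $T$,
\[
\limsup_n\ \sup_{\cM_n}\{\E\,\ell_T-1/j_n(q)\}\le0 .
\]
Informally, its asymptotic variance at $q$ is at most $\Sigma^{-1}/j_n(q)$.

\section{The Equivalence}
\label{sec:main}

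\begin{theorem}
\label{thm:equiv}
Assume (A1)--(A3). Let $j_n$ be a target and let $\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] Suppose that a learner using at most $(1-\delta)n$ observations has gain $j_n$. Then there are statistics $\hat\psi,\hat J$, computed from $n$ observations of \eqref{eq:model}, such that uniformly over $\cM_n$
\[
(n\hat J)^{1/2}\,\Sigma^{1/2}(\hat\psi-\psi)\ \Rightarrow\ N(0,I_k),\qquad \hat J\ge j_n(q)-o_P(1).
\]
In particular, $\hat\psi$ has precision $j_n$.
\item[(b)] Suppose that an estimator using $n$ observations has precision $j_n$. Then some learner using at most $(1+\delta)n$ observations has gain $j_n$.
\end{enumerate}
\end{theorem}

Since the target may depend on $q$, the theorem covers adaptation. For example, an estimator can be more precise at simple residuals than at complex ones to the same extent that a learner can. Constant targets give the minimax bound. Define the \emph{learning curve} and, for a fixed normalized contrast, the minimax risk:
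\[
J_n(m)=\sup_{\hat s}\inf_{q\in\cQ_n}\E_qG_q(\hat s),\qquad
V_n(T)=\inf_{\hat\psi}\sup_{\cM_n}\E\,\ell_T .
\]
The first supremum is over learners using $m-1$ observations, so $J_n(m)$ is nondecreasing in $m$. We say that the \emph{minimax variance} is $V$ if both $\liminf_nV_n(T)$ and $\limsup_nV_n(T)$ tend to $V$ as $T\to\infty$.

\begin{theorem}
\label{thm:minimax}
Assume (A1)--(A3). For every $T>0$ and $\delta\in(0,1)$, and all large $n$,
\[
\frac1{J_n(n)+4\pi^2/T}\ \le\ V_n(T)\ \le\ \frac1{J_n(\lfloor(1-\delta)n\rfloor)}+o(1).
\]
Hence the minimax variance is $1/J$ whenever
\begin{equation}
\lim_nJ_n(n)=J=\lim_{\delta\downarrow0}\,\liminf_nJ_n(\lfloor(1-\delta)n\rfloor).
\label{eq:nojump}
\end{equation}
\end{theorem}

Condition \eqref{eq:nojump} says that the learning curve does not jump at the sample size in hand. Along a subsequence, $t\mapsto J_n(\lfloor tn\rfloor)$ converges to a monotone function, which has at most countably many jumps.

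For Gaussian errors, gain is ordinary prediction error. Given fitted values $\hat f_1,\dots,\hat f_m$ computed from $(X_i,U_i)_{i\le m}$, define their \emph{in-sample risk} at $f$ as
\[
\frac1m\sum_{i=1}^m\E_f\big[v(X_i)\{\hat f_i-f(X_i)\}^2\big].
\]

\begin{corollary}
\label{cor:gauss}
Assume (A1) and (A3). Let $q(\cdot\mid x)=N(f(x),\sigma^2)$, where $\sigma>0$ is fixed and $f$ ranges over an arbitrary class $\mathcal F_n$ of functions bounded by a fixed $B$. A function $R(f)$ is the in-sample risk of a fit on $m$ observations if and only if $\{\sigma^2-R(f)\}/\sigma^4$ is the expected gain of a learner on $m-1$ observations. In particular, if the minimax in-sample risk at sample size $n$ tends to $R$ and \eqref{eq:nojump} holds, the minimax variance is $\sigma^4/(\sigma^2-R)$.
\end{corollary}

The estimator in Theorem \ref{thm:equiv}(a) has to work with learners that are inconsistent and unstable. The usual analysis of cross-fitting does not apply, because the fits on different folds need not approach a common limit. We add a small amount of noise instead. Take a pilot value $\check\psi$, a level $\tau>0$ and independent standard normal variables $Z_i$, and put
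\[
Y_i'=Y_i-W_i^T\check\psi+\tau Z_i .
\]
Give $(X_i,Y_i')_{i\le n}$ to a black box, which returns a vector $g\in\R^n$. With $v_i=v(X_i)$, set
\begin{equation}
\hat A=\frac1{n\tau}\sum_iv_iZ_ig_i,\quad
\hat S=\frac1n\sum_iv_ig_i^2,\quad
\hat\psi=\check\psi+\frac{\Sigma^{-1}}{n\hat A}\sum_i\eta_ig_i,\quad
\hat J=\frac{\hat A^2}{\hat S}.
\label{eq:est}
\end{equation}

\begin{lemma}
\label{lem:valid}
Assume (A1), and let $Y_i=W_i^T\psi+D_i$, where the vector $(D_i)$ is independent of $(W_i)$ given $(X_i)$. Let $\check\psi$ be nonrandom with $|\check\psi-\psi|/\tau=o(n^{-1/4})$. Let $g$ be any measurable function of $(X_i,Y_i')_{i\le n}$ and of independent randomness, with $|g|^2=O_P(n)$ and $\max_i|g_i|=o_P(\sqrt n)$. If $1/\hat S=O_P(1)$ and $P(\hat A>0)\to1$, then
\[
(n\hat J)^{1/2}\Sigma^{1/2}(\hat\psi-\psi)\Rightarrow N(0,I_k).
\]
\end{lemma}

The lemma uses no model for the residual or the errors. Part of the knowledge assumed in (A1) can also be dropped.

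\begin{lemma}
\label{lem:unknown}
Let $v\equiv1$. Theorem \ref{thm:equiv}(a) remains true if, in place of the law of $(W,X)$, one knows only the law of $X$ and a linear space of functions of dimension $o(n)$ containing the coordinates of $\E[W\mid X]$. It is required that the largest leverage of this space, in samples of size $n-o(n)$, tends to zero in probability.
\end{lemma}

\section{Applications to the Multi-Index Residual}
\label{sec:examples}

Throughout this section we use the setting of Corollary \ref{cor:gauss}, with $v\equiv1$ and
\[
f(x)=r(x^T\gamma),\qquad \gamma\in\R^{p\times d},\quad \gamma^T\gamma=I_d,\quad |r|\le B .
\]
Both $r$ and $\gamma$ are unknown, and $\gamma$ need not be identified.

\subsection{Discrete Features}

For a prior $F$ on $[-B,B]$, let $\mathrm{mmse}(F,t)$ be the Bayes risk for estimating a normal mean from one observation of variance $t$.

\begin{theorem}
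\label{thm:discrete}
\begin{enumerate}
\item[(a)] Let $X$ be uniform on $N$ points of $\R^p$, with $n/N\to\lambda\in[0,\infty]$, and place no further restriction on $r$. For every $1\le d\le p$ the minimax variance is $\sigma^4/\{\sigma^2-R(\lambda)\}$, where $R(\infty)=0$ and otherwise
\[
R(\lambda)=\sup_F\sum_{l\ge0}e^{-\lambda}\frac{\lambda^l}{l!}\ \mathrm{mmse}\Big(F,\frac{\sigma^2}{l+1}\Big).
\]
\item[(b)] Let $X$ have any law with $\E XX^T\preceq KI_p$. Let $r$ be $L$-Lipschitz, with $L$ and $d$ fixed, and let $p=o(n)$. Then the minimax variance is $\sigma^2$.
\end{enumerate}
\end{theorem}

Take $p$ independent fair signs as features. With an unrestricted link, the classical bound is lost at $p=\log_2n+O(1)$, and the choice of $d$ has no effect. With a Lipschitz link it survives for all $p=o(n)$.

The case $\lambda=0$ shows what \eqref{eq:dml} can lose. If the values of $f$ are independent random signs times $B$, every out-of-sample predictor has average error at least $B^2-o(1)$. So the worst-case variance factor of \eqref{eq:dml} is at least $\sigma^2+B^2-o(1)$. On the other hand, $R(0)/\sigma^2=1-\{\pi^2+o(1)\}\sigma^2/B^2$ as $B/\sigma\to\infty$ \cite{bickel}. The minimax variance is then asymptotic to $B^2/\pi^2$, almost ten times smaller.

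\subsection{Dimension Proportional to Sample Size}

Let $d=1$ and $n/p\to\alpha\in(0,\infty)$. Let $r$ range over any fixed nonempty set $\cR$ of $L$-Lipschitz functions bounded by $B$. With $Z_0,Z_1,Z_2$ independent standard normal, consider two cases.
\begin{itemize}
\item[(G)] $X\sim N(0,I_p)$ and $\gamma$ is any unit vector. Put $\Lambda(\rho)=-\{\rho+\log(1-\rho)\}/2$.
\item[(S)] $X$ is uniform on $\{\pm1\}^p$ and $\gamma\in\{\pm p^{-1/2}\}^p$. Put
\[
\Lambda(\rho)=\sup_{t\ge0}\{t(1+\rho)/2-\E\log\cosh(t+\sqrt t\,Z_0)\}.
\]
\end{itemize}
For $\rho\in[0,1]$, let $h_r(\rho)$ and $I_r(\rho)$ be the differential entropy and the location Fisher information of
\[
r(\sqrt\rho\,Z_0+\sqrt{1-\rho}\,Z_1)+\sigma Z_2
\]
given $Z_0$, each averaged over $Z_0$. Let $\rho_r(\alpha)$ be the smallest minimizer of $\alpha h_r(\rho)+\Lambda(\rho)$.

\begin{theorem}
\label{thm:prop}
In either case, the function
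\[
j(\alpha)=\inf_{r\in\cR}I_r(\rho_r(\alpha))
\]
is nondecreasing. At each of its continuity points, and so for all but countably many $\alpha$, the minimax variance is $1/j(\alpha)$.
\end{theorem}

The variational problem is the one established by Barbier et al.\ \cite{barbier} for Bayesian estimation with a known link. Theorem \ref{thm:prop} shows that it also gives the frequentist efficiency bound for $\psi$ when the link is unknown.

\section{Conclusion}
\label{sec:conc}

Under (A1)--(A3), the attainable precision of the interpretable coefficients and the attainable performance of the residual determine each other, up to an arbitrarily small fraction of the sample. The classical efficiency bound is the special case in which the score can be learned consistently. For Gaussian errors and away from jumps of the learning curve, the general bound is \eqref{eq:headline}.

The result has limits. The estimator \eqref{eq:est} is cheap for a given black box, but the amplification step used to attain the bound runs the learner $e^{o(n)}$ times and simulates from the law of $X$. At a jump we have only the two bounds of Theorem \ref{thm:minimax}. If the model holds exactly and $\E[W\mid X]\ne0$, the upper bounds still hold, but we do not claim the lower bounds. Nonlinear outer link functions, and errors whose law depends on $W$, remain open.

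\section{Supplement}

\subsection{Standard Tools}

We use three published results in the proofs for Section \ref{sec:main}.

\begin{itemize}
\item[(T1)] \emph{Minimax theorem} \cite{fan}. Let $\Phi(s,\mu)$ be concave and upper semicontinuous in $s$ on a compact convex subset of a Hausdorff topological vector space, and affine in $\mu$ on a convex set. Then $\max_s\inf_\mu\Phi=\inf_\mu\max_s\Phi$.

\item[(T2)] \emph{Van Trees inequality} \cite{gill}. Let $t$ have density $b^{-1}\cos^2(\pi t/2b)$ on $[-b,b]$. Suppose that the likelihood is absolutely continuous in $t$, with a score of mean zero and constant variance $I$. Then $\E(\hat t-t)^2\ge(I+\pi^2/b^2)^{-1}$ for every estimator $\hat t$.

\item[(T3)] \emph{Reverse hypercontractivity} \cite{mos}; see also \cite{lvv}. On a product space with law $P^m$, let $T_\theta$ be the Markov operator that redraws each coordinate from $P$, independently with probability $\theta\in(0,1)$. For measurable $0\le\phi\le1$,
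\[
\E\log T_\theta\phi\ \ge\ \theta^{-1}\log\E\phi^\theta\ \ge\ \theta^{-1}\log\E\phi .
\]
\end{itemize}

Below, $C$ denotes a constant that does not depend on $n$ or on the member of $\cM_n$. By (A1), $v\le C$. By (A2), the densities in $\cD$ have uniformly bounded Fisher information and second moment. In particular $G_q(s)\le I_q\le C$.

\subsection{Proofs For Section \ref{sec:main}}

\subsubsection{Two Lemmas on Learners}

Let $\mu$ be a finitely supported prior on $\cQ_n$. Draw $q\sim\mu$, and then $m$ observations from $q$. Put
\[
\bar s_i=\E[s_q(X_i,U_i)\mid (X_l,U_l)_{l\le m}],\qquad \cI_m(\mu)=\E[v(X_m)\,\bar s_m^2].
\]

\begin{lemma}
\label{lem:smooth}
Every learner using $m-1$ observations satisfies $\int\E_qG_q(\hat s)\,d\mu\le\cI_m(\mu)$.

Conversely, for each $\varepsilon>0$ there is an $M$, depending only on $\varepsilon$ and $\cD$, with the following property. Let $j$ be a bounded function on a subclass $\cQ\subset\cQ_n$, with $\cI_m(\mu)\ge\int j\,d\mu$ for all finitely supported $\mu$ on $\cQ$. Then some learner with values in $\cS_M$, using $m-1$ observations, satisfies $\E_qG_q(\hat s)\ge j(q)-\varepsilon$ for all $q\in\cQ$.
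\end{lemma}

\begin{proof}
Evaluate the learner at the $m$th observation. By orthogonality of conditional expectation,
\begin{equation}
\int\E_qG_q(\hat s)\,d\mu=\cI_m(\mu)-\E\big[v(X_m)\{\hat s(X_m,U_m)-\bar s_m\}^2\big].
\label{eq:pyth}
\end{equation}
This proves the first claim.

For the second, clip $\bar s_m$ to $[-\kappa,\kappa]$ and regard the result as a learner. By Jensen's inequality and $\E v=1$, the last term of \eqref{eq:pyth} is then at most
\[
\omega(\kappa)=\sup_{\varphi\in\cD}\int\big(2|(\sqrt\varphi)'|-\kappa\sqrt\varphi\big)_+^2 .
\]
The integral is a continuous function of $\sqrt\varphi\in H^1$. It decreases to zero as $\kappa\to\infty$ for every nonnegative element of $H^1$, because the derivative of such a function vanishes almost everywhere on its zero set. Dini's theorem on the compact closure in (A2) gives $\omega(\kappa)\to0$. Fix $\kappa$ with $\omega(\kappa)\le\varepsilon/2$.

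Nonrandomized learners bounded by $\kappa$ form a weak-$*$ compact ball in $L^\infty((P_X\otimes du)^m)$. On this ball, $\E_qG_q(\hat s)=\E_q[v(2\hat ss_q-\hat s^2)]$ is concave and weak-$*$ upper semicontinuous. Indeed, the linear term is a pairing with an integrable function, and $\E_q[v\hat s^2]=\sup_{t\in L^\infty}\E_q[v(2\hat st-t^2)]$. Apply (T1) to $\int\{\E_qG_q(\hat s)-j(q)\}\,d\mu$. We obtain one learner, bounded by $\kappa$, whose expected gain is at least $j(q)-\varepsilon/2$ at every $q\in\cQ$.

It remains to smooth this learner. Write $\Gamma(s,\varphi)=-\int(2s\varphi'+s^2\varphi)$, so that $G_q(s)=\E[v(X)\,\Gamma(s(X,\cdot),q(\cdot\mid X))]$. Let $k_h$ be the $N(0,h^2)$ density. If $|s|\le\kappa$, Jensen's inequality gives
\[
\Gamma(s*k_h,\varphi)\ \ge\ \Gamma(s,\varphi*k_h)\ \ge\ \Gamma(s,\varphi)-(2\kappa+\kappa^2)\,\|\varphi*k_h-\varphi\|_{W^{1,1}} .
\]
Squaring maps $H^1$ continuously into $W^{1,1}$, so $\cD$ is relatively compact in $W^{1,1}$. For small $h$, the last term is therefore at most $\varepsilon/2$ on all of $\cD$. The learner $\hat s*k_h$ has the required gain, with $M=\kappa\max(1,1/h)$.
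\end{proof}

An expected gain is not enough for our purpose, since the variance of the estimator depends on the reciprocal of the realized gain. The next lemma converts even a very small chance of a good gain into a high probability, and it tolerates a perturbation of the data.

Let $\nu$ be the standard Cauchy density and fix $K'\ge1$. Call a conditional density \emph{tame} if it is bounded by $K'\nu(u)$. For tame densities and $s\in\cS_M$, define the gain by \eqref{eq:hyv}.

\begin{lemma}
\label{lem:boost}
Fix $M$, $\delta>0$ and a positive sequence $\zeta=\zeta_n\to0$. Let $\hat s$ be a learner with values in $\cS_M$ that uses $m\le n$ observations. There is a learner $s^*$ with values in $\cS_M$, using $m+\lfloor\delta n\rfloor$ observations, with the following property. Suppose that $q,\tilde q$ are tame, $j\in\R$, and
\[
\E\int|q(u\mid X)-\tilde q(u\mid X)|\,du\le\zeta,\qquad P_q\{G_q(\hat s)\ge j\}\ge e^{-n\zeta}.
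\]
Then $G_{\tilde q}(s^*)\ge j-o_P(1)$ when the data come from $\tilde q$, uniformly in $q,\tilde q$ and $j$.
\end{lemma}

\begin{proof}
Let $P$ and $\tilde P$ be the laws of one observation under $q$ and $\tilde q$. Let $\phi(z)$ be the probability that the learner, run on the data set $z$, achieves $G_q(\hat s)\ge j$. Let $N_\theta$ be the Markov operator that replaces each observation, independently with probability $\theta$, by a draw from $P_X\otimes\nu$. This operation can be simulated without knowing $q$ or $\tilde q$.

Take $\theta_1=\zeta^{1/2}$. Applying $N_{\theta_1}$ to data from $\tilde P$ gives independent observations from a law $P_0$ with conditional density $q_0=(1-\theta_1)\tilde q+\theta_1\nu$. We have $q-q_0=(q-\tilde q)+\theta_1\tilde q-\theta_1\nu$ and $|q-\tilde q|\le K'\nu$. Hence
\[
\chi^2(P\,\|\,P_0)\le\frac{3K'\zeta}{\theta_1}+\frac{3\theta_1^2}{1-\theta_1}+3\theta_1\le C\zeta^{1/2}.
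\]
By the Cauchy--Schwarz inequality and $\phi^2\le\phi$,
\[
\E_{\tilde P^m}N_{\theta_1}\phi=\E_{P_0^m}\phi\ \ge\ \frac{(\E_{P^m}\phi)^2}{\{1+\chi^2(P\,\|\,P_0)\}^m}\ \ge\ e^{-Cn\zeta^{1/2}} .
\]
Now use (T3) under $\tilde P$ with $\theta_2=\zeta^{1/4}$. It gives
\[
\E_{\tilde P^m}\log T_{\theta_2}N_{\theta_1}\phi\ge-Cn\zeta^{1/4}.
\]
We cannot simulate $T_{\theta_2}$. However, $\tilde q\le K'\nu$ implies that on nonnegative functions
\[
T_{\theta_2}\le\{1+(K'-1)\theta_2\}^m\,N_{\theta_3},\qquad \theta_3=\frac{K'\theta_2}{1+(K'-1)\theta_2}.
\]
Therefore $\E_{\tilde P^m}\log N_{\theta_3}N_{\theta_1}\phi\ge-Cn\zeta^{1/4}$. This logarithm is nonpositive. By Markov's inequality, with probability at least $1-C\zeta^{1/8}$ the observed data $z$ satisfy
\[
(N_{\theta_3}N_{\theta_1}\phi)(z)\ge e^{-n\zeta^{1/8}} .
\]

Run the learner on $\lceil ne^{n\zeta^{1/8}}\rceil$ versions of $z$, each obtained independently by the two replacement operations. On the event above, at least one output has $G_q\ge j$, except with conditional probability $e^{-n}$. Let $s^*$ be the output that maximizes the empirical version of \eqref{eq:hyv} on the other $\lfloor\delta n\rfloor$ observations. The summands are bounded and there are $e^{o(n)}$ outputs. By Hoeffding's inequality and a union bound, all empirical gains are within $o_P(1)$ of $G_{\tilde q}$ simultaneously. Finally, $|G_q-G_{\tilde q}|\le C\zeta$ on $\cS_M$.
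\end{proof}

\subsubsection{Proof of Lemma \ref{lem:valid}}

Put $\Delta=(\psi-\check\psi)/\tau$ and $\xi_i=Z_i+\Delta^T\eta_i$. From \eqref{eq:est},
\begin{equation}
\sqrt n\,\hat A\,\Sigma(\hat\psi-\psi)=\frac1{\sqrt n}\sum_ig_i(\eta_i-v_iZ_i\Sigma\Delta).
\label{eq:expand}
\end{equation}
Let $\mathcal H$ be the $\sigma$-field generated by all the $X_i,D_i,\xi_i$ and by the randomness of the black box. Since
\[
Y_i'=D_i+\tau\Delta^T\E[W_i\mid X_i]+\tau\xi_i,
\]
the vector $g$ is $\mathcal H$-measurable. Given $\mathcal H$, the $\eta_i$ are independent. The conditional law of $\eta_i$ is its law given $X_i$, reweighted in proportion to
\[
\exp\{\xi_i\Delta^T\eta_i-(\Delta^T\eta_i)^2/2\}.
\]
With probability tending to one, $\max_i|\xi_i|\le\log n$. On this event the weight equals $1+\xi_i\Delta^T\eta_i+O\{|\Delta|^2(1+\xi_i^2)\}$, because $\eta_i$ is bounded. Thus, uniformly in $i$,
\[
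\E[\eta_i\mid\mathcal H]=v_i\xi_i\Sigma\Delta+O\{|\Delta|^2(1+\xi_i^2)\},\qquad
\mathrm{cov}(\eta_i\mid\mathcal H)=v_i\Sigma+o(1).
\]
Also $v_iZ_i\Sigma\Delta=v_i\xi_i\Sigma\Delta+O(|\Delta|^2)$, and $\sum_i|g_i|(1+\xi_i^2)=O_P(n)$ by the Cauchy--Schwarz inequality. The right side of \eqref{eq:expand} is therefore
\[
\frac1{\sqrt n}\sum_ig_i(\eta_i-\E[\eta_i\mid\mathcal H])+O_P(\sqrt n\,|\Delta|^2),
\]
and the remainder is $o_P(1)$. Given $\mathcal H$, the first term is a sum of independent centered vectors of uniformly vanishing size, with total covariance $\hat S\Sigma+o_P(1)$. The statistic $\hat S$ is $\mathcal H$-measurable and $1/\hat S=O_P(1)$. Multiply by $(\hat S\Sigma)^{-1/2}$ and apply Lindeberg's theorem conditionally. \qed

\subsubsection{Proof of Theorem \ref{thm:equiv}(a)}

Fix a small $\varepsilon>0$. All estimates below hold along every sequence of members of $\cM_n$, and hence uniformly.

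\emph{The learner.} Apply the two parts of Lemma \ref{lem:smooth} in turn. For large $n$ we obtain a learner with values in $\cS_M$, using at most $(1-\delta)n$ observations, with expected gain at least $j_n(q)-2\varepsilon$. Gains are bounded above, so its gain is at least $j_n(q)-3\varepsilon$ with probability at least $\varepsilon/C$.

\emph{The pilot.} On $\lceil n^{3/4}\rceil$ observations compute $\check\psi=(\sum\eta_iW_i^T)^{-1}\sum\eta_iY_i$, with an arbitrary value if the matrix is singular. We have $\E[\eta W^T]=\Sigma$ and $\E[\eta\{a(X)+U\}]=0$, and second moments are bounded. So $|\check\psi-\psi|\le n^{-1/3}$ with probability tending to one. Condition on such a pilot and discard its observations. There remain $n-o(n)$, and we keep writing $n$ for their number. Take $\tau=1/\log n$.

The pairs $(X_i,Y_i')$ are independent and identically distributed. Their conditional density $\tilde q$ is a mixture of translates of $q$, by the amounts $t=a(X)+W^T(\psi-\check\psi)+\tau Z$. For $\varphi\in\cD$,
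\[
\varphi(u-t)\le C(1+t^2)\,\nu(u),\qquad \|\varphi(\cdot-t)-\varphi\|_1\le C|t| .
\]
Hence $q$ and $\tilde q$ are tame for a fixed $K'$, and their distance in Lemma \ref{lem:boost} is at most $\zeta_n=C(a_n+\tau)$. By convexity of Fisher information, $\E_{\tilde q}s_{\tilde q}^2\le C$.

\emph{The weights.} Divide the observations into $\lceil3/\delta\rceil$ folds of nearly equal size. For each fold $l$, train the learner $s_l^*$ of Lemma \ref{lem:boost}, with $\delta/3$ in place of $\delta$, on the pairs $(X_i,Y_i')$ outside the fold. There are enough of these for large $n$, and $\varepsilon/C\ge e^{-n\zeta_n}$. Thus
\[
G_{\tilde q}(s_l^*)\ge j_n(q)-3\varepsilon-o_P(1).
\]
For $i$ in fold $l$ put $g_i=s_l^*(X_i,Y_i')$, and form \eqref{eq:est}.

Given $s_l^*$, the observations in fold $l$ are independent. Gaussian integration by parts shows that $v_iZ_ig_i/\tau$ has mean $\E_{\tilde q}[v\,\partial_us_l^*]$, and its variance is at most $C/\tau^2$. By Chebyshev's inequality in each fold and \eqref{eq:hyv},
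\begin{equation}
\hat J=\hat A^2/\hat S\ \ge\ 2\hat A-\hat S\ \ge\ j_n(q)-3\varepsilon-o_P(1).
\label{eq:gain}
\end{equation}
In particular $\hat A$ exceeds a positive constant with probability tending to one.

To bound $\hat S$ from below, condition on all the $(X_i,Y_i')$ and on the learners' randomness. The $Z_i$ are then independent, with means $\tau s_{\tilde q}(X_i,Y_i')$. Their conditional variances are bounded by the conditional mean of $\max_iZ_i^2$, which is $O_P(\log n)$. Since $|g|^2\le M^2n$,
\begin{equation}
\hat A=\frac1n\sum_iv_ig_is_{\tilde q}(X_i,Y_i')+o_P(1)\ \le\ O_P(1)\,\hat S^{1/2}+o_P(1).
\label{eq:Slower}
\end{equation}
So $1/\hat S=O_P(1)$, and Lemma \ref{lem:valid} gives the normal limit.

We have proved the claim with $j_n-3\varepsilon$ in place of $j_n$, for every small fixed $\varepsilon$. Letting $\varepsilon$ tend to zero slowly enough with $n$ proves it as stated. The statement on precision follows because $\ell_T$ is bounded. \qed

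\subsubsection{Proof of Theorem \ref{thm:equiv}(b)}

Fix $c$ and $T$. For $|t|\le\sqrt T/2$, put
\[
\psi_t=t\,\Sigma^{-1}c/\sqrt n,\qquad a_t(X)=-\E[W\mid X]^T\psi_t .
\]
By (A3), these are allowed in $\cM_n$ for all large $n$. Along this path $\sqrt n\,c^T\psi_t=t$ and $Y_i=U_i+\eta_i^T\psi_t$.

Draw $q$ from a finitely supported prior $\mu$. The likelihood of $t$ is
\[
\int\prod_iq(Y_i-\eta_i^T\psi_t\mid X_i)\,d\mu(q).
\]
It is absolutely continuous, with score $n^{-1/2}\sum_i(c^T\Sigma^{-1}\eta_i)\,\bar s_i$, where $\bar s_i$ is defined with $m=n$. Given all the $(X_i,U_i)$, the $\eta_i$ are independent and centered, with covariances $v_i\Sigma$. The score therefore has mean zero, and the cross terms in its variance vanish. By exchangeability, its variance is $\cI_n(\mu)$.

Apply (T2) with $b=\sqrt T/2$ to $\sqrt n\,c^T\hat\psi$ clipped to $[-b,b]$. The squared error of the clipped estimator is at most $\ell_T$. For every estimator and every $\mu$ we obtain
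\begin{equation}
\sup_{q\in\mathrm{supp}\,\mu}\ \sup_{\psi,a}\ \E\,\ell_T\ \ge\ \frac1{\cI_n(\mu)+4\pi^2/T}.
\label{eq:vt}
\end{equation}

Now let $\hat\psi$ have precision $j_n$. Fix a small $\varepsilon>0$ and take $T=4\pi^2/\varepsilon$. Let $j$ run over the finitely many positive multiples of $\varepsilon$ up to the upper bound of the target. By \eqref{eq:vt}, for large $n$ every $\mu$ supported on $\{q:j_n(q)\ge j\}$ has $\cI_n(\mu)\ge j-2\varepsilon$. Lemma \ref{lem:smooth} gives a learner in $\cS_M$, using $n-1$ observations, with expected gain at least $j-3\varepsilon$ on that subclass.

Pick one of these learners uniformly at random. At every $q$, the gain is then at least $j_n(q)-5\varepsilon$ with probability bounded away from zero. Apply Lemma \ref{lem:boost} with $\tilde q=q$ and $\zeta_n=n^{-1/2}$. Gains are bounded on $\cS_M$, so the resulting learner has expected gain at least $j_n(q)-5\varepsilon-o(1)$. It uses at most $(1+\delta)n$ observations. Let $\varepsilon$ tend to zero slowly. \qed

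\subsubsection{Proof of Theorem \ref{thm:minimax}}

Lemma \ref{lem:smooth} gives $J_n(m)=\inf_\mu\cI_m(\mu)$, so the lower bound follows from \eqref{eq:vt}.

The function $s(x,u)=\kappa u$ has gain $2\kappa-\kappa^2\E[vU^2]$, which exceeds a positive constant for a small fixed $\kappa$. So the constant functions $j_n=J_n(\lfloor(1-\delta)n\rfloor)$ form a target, and Theorem \ref{thm:equiv}(a) gives the upper bound. Under \eqref{eq:nojump}, let $\delta\to0$ and $T\to\infty$. \qed

\subsubsection{Proof of Corollary \ref{cor:gauss}}

Condition (A2) holds, $s_q(x,u)=\{u-f(x)\}/\sigma^2$, and $I_q=\sigma^{-2}$.

Given a fit, permute the observations at random before applying it. This leaves the in-sample risk $R(f)$ unchanged and makes its $m$ summands equal. Define $\hat s(x,u)=(u-\hat f_m)/\sigma^2$, where $\hat f_m$ is computed with $(x,u)$ as the last observation. Its expected gain is $\sigma^{-2}-\sigma^{-4}R(f)$.

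Conversely, given a learner, put $\hat f_i=U_i-\sigma^2\hat s_{-i}(X_i,U_i)$, where $\hat s_{-i}$ is trained without observation $i$. The same identity holds. The last claim follows from Theorem \ref{thm:minimax}. \qed

\subsubsection{Proof of Lemma \ref{lem:unknown}}

Let $d_n=o(n)$ be the dimension of the known space. On a given sample, let $\Pi$ be the orthogonal projection onto its evaluation vectors, and let $Q=I-\Pi$. Write $\mathbf W$ and $\boldsymbol\eta$ for the matrices with rows $W_i^T$ and $\eta_i^T$, so that $Q\mathbf W=Q\boldsymbol\eta$. On a sample of size $n_0\ge2d_n$, a second moment calculation conditional on the $(X_i,U_i)$ gives
\[
\mathbf W^TQ\mathbf W=\mathrm{tr}(Q)\,\Sigma+O_P(\sqrt{n_0}),\qquad \mathbf W^TQ(\mathbf Y-\mathbf W\psi)=O_P(\sqrt{n_0}).
\]
So least squares on $n_0=\max(\lceil n^{3/4}\rceil,2d_n)$ observations provides the pilot. On the remaining observations, $\hat\Sigma=\mathbf W^TQ\mathbf W/\mathrm{tr}(Q)$ has error $O_P(n^{-1/2})$.

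Follow the proof of Theorem \ref{thm:equiv}(a) with $\tau=\max\{1/\log n,(d_n/n)^{1/4}\}$, and replace $g$ by $Qg$ in \eqref{eq:est}. The sum $\boldsymbol\eta^TQg=\mathbf W^TQg$ is now computable. The replacement does not increase $\hat S$, and it changes $\hat A$ by at most
\[
\frac{|\Pi Z|\,|g|}{n\tau}=O_P\Big(\frac{\sqrt{d_n/n}}\tau\Big)=o_P(1).
\]
Thus \eqref{eq:gain} persists. So does \eqref{eq:Slower}, whose proof used only measurability and a bound on $|g|$. The leverage condition gives $\max_i|(\Pi g)_i|\le\max_i\Pi_{ii}^{1/2}|g|=o_P(\sqrt n)$, and Lemma \ref{lem:valid} applies. Finally, $\hat\psi-\check\psi=o_P(1)$, so using $\hat\Sigma$ for $\Sigma$ changes $\hat\psi$ by $o_P(n^{-1/2})$. \qed

\subsection{Proofs For Section \ref{sec:examples}}

\subsubsection{Proof of Theorem \ref{thm:discrete}}

(a) Choose the first column of $\gamma$ outside finitely many hyperplanes, so that $x\mapsto x^T\gamma$ is injective on the support of $X$. This shows that $\mathcal F_n$ consists of all functions on the support bounded by $B$.

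By the proof of Corollary \ref{cor:gauss}, it suffices to find the minimax risk for $f(X_m)$. The number $H$ of other observations with $X_i=X_m$ has the binomial law with parameters $m-1$ and $1/N$. If the values of $f$ are drawn independently from $F$, only these observations and the $m$th are informative. The Bayes risk is then
\[
\E\,\mathrm{mmse}(F,\sigma^2/(H+1)).
\]
Conversely, consider estimating one mean in $[-B,B]$ from $H+1$ normal observations. By (T1), applied as in Lemma \ref{lem:smooth}, some estimator has maximal risk equal to the supremum of the last display over $F$. Using it on the observations with $X_i=X_m$ shows that this supremum is the minimax risk.

If $m/N\to\lambda'<\infty$, the law of $H$ converges in total variation to the Poisson law with mean $\lambda'$. Since $\mathrm{mmse}\le B^2$, the minimax risk tends to $R(\lambda')$, and $R$ is continuous. If $m/N\to\infty$, the risk is at most $\E[\sigma^2/(H+1)]\to0$. So \eqref{eq:nojump} holds, and Corollary \ref{cor:gauss} applies.

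(b) Fix $\varepsilon>0$. Take an $\varepsilon$-net for $\gamma$ in operator norm, and an $\varepsilon$-net for $r$ in supremum norm on the ball of radius $1/\varepsilon$. Together they give a $C\varepsilon$-net of $\mathcal F_n$ in $L^2(P_X)$ with at most $e^{C_\varepsilon p}$ elements. By a union bound for sub-Gaussian averages, least squares over this net on $m-1$ observations predicts $f(X_m)$ with risk at most $C\varepsilon^2+C(C_\varepsilon p/m)^{1/2}$. So the minimax risk tends to zero whenever $m\ge n/2$. Apply Corollary \ref{cor:gauss}. \qed

\subsubsection{Proof of Theorem \ref{thm:prop}}

We use the following special case of \cite[Theorem 1]{barbier}. Let $U_i=r(X_i^T\gamma)+\sigma Z_i$ for $i\le m$, with $r$ bounded and continuous and $m/p\to\alpha'\in(0,\infty)$. Let the entries of the $X_i$ and of $\sqrt p\,\gamma$ be independent, and either all standard normal or all fair signs. Then the conditional differential entropy satisfies
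\begin{equation}
\frac1m\,h(U_1,\dots,U_m\mid X_1,\dots,X_m)\ \to\ \min_{0\le\rho\le1}\{h_r(\rho)+\Lambda(\rho)/\alpha'\},
\label{eq:replica}
\end{equation}
with $\Lambda$ as in (G) or (S), respectively.

In case (G), the same limit holds for $\gamma$ uniform on the sphere. To see this, couple the two priors by normalizing $\gamma$. The two mean vectors in $\R^m$ then have expected squared distance $O(1)$. Along the segment joining them, the derivative of the entropy is the expected inner product of their difference with the location score of $(U_i)$. That score has second moment at most $m/\sigma^2$. The two entropies therefore differ by $O(\sqrt m)$.

\emph{Monotonicity.} The function $\Lambda$ is convex and lower semicontinuous, vanishes at zero, and is positive elsewhere. So it is strictly increasing. Comparing the two objectives shows that, for $\alpha'<\alpha''$, every minimizer at $\alpha'$ is at most every minimizer at $\alpha''$. Also $I_r(\rho)$ is nondecreasing. Indeed, it is the Fisher information of $r(\beta_1)+\sigma Z_2$ given a Brownian motion $\beta$ up to time $\rho$, and Fisher information is convex. Hence $j$ is nondecreasing.

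\emph{A single link.} Let $J^r(m)$ be the learning curve when only $\gamma$ is unknown. Rotations in case (G), and sign changes in case (S), preserve the law of $X$ and act transitively on the possible $\gamma$. The posterior mean under the uniform prior thus has constant in-sample risk, and so is minimax. By \eqref{eq:pyth}, which holds for this prior too, $mJ^r(m)$ is the trace of the location Fisher information of $(U_i)$ given $(X_i)$.

By de Bruijn's identity, $J^r(m)$ is therefore twice the derivative in $\sigma^2$ of the left side of \eqref{eq:replica}. That side is concave in $\sigma^2$, because adding noise lowers Fisher information. So the limit points of $J^r(m)/2$ lie between the one-sided derivatives of the right side. We have $2\,\partial h_r(\rho)/\partial\sigma^2=I_r(\rho)$, which is continuous in $(\rho,\sigma)$. By the envelope theorem, these one-sided derivatives are the least and greatest values of $I_r(\rho)/2$ over the minimizers. For every $\alpha''>\alpha'$ we conclude that
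\begin{equation}
I_r(\rho_r(\alpha'))\le\liminf J^r(m)\le\limsup J^r(m)\le I_r(\rho_r(\alpha'')).
\label{eq:single}
\end{equation}

\emph{An unknown link.} Since $J_n(n)\le J^r(n)$ for each $r$, \eqref{eq:single} gives
\[
\limsup_nJ_n(n)\le j(\alpha'')\qquad\text{for all }\alpha''>\alpha .
\]
For the other direction, fix $\delta\in(0,1/2)$ and $\varepsilon>0$, and let $m=\lfloor(1-2\delta)n\rfloor$. We have $\E(X^T\gamma)^2=1$. By the Arzel\`a--Ascoli theorem there are finite sets $\cR_n\subset\cR$ with
\[
\sup_{r\in\cR}\ \min_{r'\in\cR_n}\ \sup_\gamma\ \E|r(X^T\gamma)-r'(X^T\gamma)|\to0 .
\]
By \eqref{eq:single}, they can grow so slowly that $|\cR_n|\le n$ and $J^{r'}(m)\ge j((1-2\delta)\alpha)-\varepsilon$ for all $r'\in\cR_n$ and large $n$.

For each $r'\in\cR_n$ take the learner in $\cS_M$ from Lemma \ref{lem:smooth}, and choose among these learners at random. Under any link in $\cR_n$ and any $\gamma$, the gain is at least $j((1-2\delta)\alpha)-3\varepsilon$ with probability at least $\varepsilon/(Cn)$. Every member of the full class is within $o(1)$ of such a member, in the distance of Lemma \ref{lem:boost}. That lemma, followed by $\varepsilon\to0$, gives
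\[
\liminf_nJ_n(\lfloor(1-\delta)n\rfloor)\ge j((1-2\delta)\alpha).
\]
If $j$ is continuous at $\alpha$, the two bounds give \eqref{eq:nojump} with $J=j(\alpha)$. Theorem \ref{thm:minimax} completes the proof. \qed

\end{document}
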